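# The Robustness Bound for Maximum Entropy RL Follows from One Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained with reinforcement learning (RL) are often deployed under dynamics that differ from those seen in training. Eysenbach and Levine (2022) argued that maximum entropy (MaxEnt) RL, run on a pessimistic reward, maximizes a lower bound on the worst-case return over a set of such dynamics. Their proof analyzes the adversary's optimization problem using the KKT conditions and Fenchel duality. In this paper, we give a proof that involves no optimization problem: we multiply two importance weights and apply Jensen's inequality. The theorem needs a correction. As printed, it omits the adversary's budget $\epsilon$ from the bound and is false. We prove it with the factor $e^{-\epsilon}$ restored, for every policy and every budget, in discrete and continuous spaces, and we show that this factor cannot be improved. The correction does not change which policy maximizes the bound.

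## 1 Introduction

An agent that works only in its training environment is of limited use. MaxEnt RL, which rewards a policy for acting randomly, tends to produce policies that tolerate changes to the environment. The main theorem of Eysenbach and Levine (2022, Theorem 4.2) offers an explanation: it bounds the return under adversarial dynamics from below by a MaxEnt objective computed under the training dynamics. Their proof converts dynamics perturbations into reward perturbations, relaxes the adversary's constraint through the KKT conditions, removes a normalization constraint, and solves the remaining variational problem. Is all of this needed?

Intuitively, a lower bound should not require finding the best adversary, since we can check it against one adversary at a time. Once the adversary is fixed, two importance weights are available. The first estimates the perturbed return and has the adversary's transition probabilities in its numerator. The second has mean at most one and has the same probabilities in its denominator. They cancel in the product, whose expected logarithm is exactly the MaxEnt objective minus the adversary's cost.

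Our main contribution is the resulting short proof, which uses only Jensen's inequality and iterated integration. **The statement we prove differs from the printed one, because the printed one is false.** The bound must include the factor $e^{-\epsilon}$. In addition, the version that adds an entropy bonus to the perturbed return requires a condition on the sign of that bonus, which is automatic for discrete actions. We give counterexamples for both points.

## 2 Related Work

Robustness of regularized policies to *reward* perturbations has been studied through convex duality (Husain et al., 2021; Derman et al., 2021; Brekelmans et al., 2022). For the *dynamics* bound considered here, the only earlier argument we know is that of Eysenbach and Levine (2022, Appendix A.4). The closest later result is due to Ashlag et al. (2025, Section 3.2), who treat state entropy and a different robust set. They also reduce to reward robustness, which they obtain by convex conjugacy. Their bound contains the budget, and they point out that earlier formulations of reward robustness leave out the budget or the temperature. Our proof does not pass through reward robustness.

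The ingredients we use are standard. Applying Jensen's inequality to an importance-weighted return is the first step of Eysenbach and Levine (2022), and related log-reward bounds appear in Eysenbach et al. (2021, 2022). Our second weight is a product of likelihood ratios. Applying Jensen's inequality to it is the usual proof of Gibbs' inequality (Cover and Thomas, 2006, Chapter 2), which is the elementary half of the duality between entropy and log-sum-exp. Testing a robustness claim on constant rewards, as in our first example, is also done by Ashlag et al. (2025, Section 4.1). What we add is the observation that the product of the two weights gives the whole theorem, together with the counterexamples and the optimal constant.

## 3 Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ carry $\sigma$-finite reference measures, such as counting or Lebesgue measure. The policy $\pi(a\mid s)$, the training dynamics $p(s'\mid s,a)$ and the perturbed dynamics $\tilde p(s'\mid s,a)$ are finite-valued, jointly measurable densities. The reward satisfies $r(s,a)>0$. Logarithms are natural.

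A trajectory is $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$, with $s_1$ drawn from a fixed distribution. We write $\mathbb E$ for expectation under $(\pi,p)$ and $\tilde{\mathbb E}$ for expectation under $(\pi,\tilde p)$. Along a trajectory, we abbreviate

$$r_t=r(s_t,a_t),\quad \pi_t=\pi(a_t\mid s_t),\quad p_t=p(s_{t+1}\mid s_t,a_t),\quad \tilde p_t=\tilde p(s_{t+1}\mid s_t,a_t).$$

Sums and products over $t$ run from $1$ to $T$. The perturbed return and its entropy-regularized version are

$$R(\tilde p)\triangleq\tilde{\mathbb E}\Big[\sum_t r_t\Big],\qquad J_{\rm MaxEnt}(\pi;\tilde p,r)\triangleq\tilde{\mathbb E}\Big[\sum_t \big(r_t+\mathcal H_\pi[a_t\mid s_t]\big)\Big].$$

The pessimistic reward is $\bar r\triangleq\frac1T\log r+\mathcal H_p[s_{t+1}\mid s_t,a_t]$. Its MaxEnt objective under the training dynamics is

$$\bar J\triangleq J_{\rm MaxEnt}(\pi;p,\bar r)=\mathbb E\Big[\sum_t\Big(\tfrac1T\log r_t+\mathcal H_\pi[a_t\mid s_t]+\mathcal H_p[s_{t+1}\mid s_t,a_t]\Big)\Big].\tag{1}$$

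The two entropies are the conditional expectations of $-\log\pi_t$ and $-\log p_t$. We take this objective to be well defined, meaning that each term has finite expectation. This always holds in finite MDPs.

We use the robust set of Eysenbach and Levine (2022) unchanged. Define

$$Z(s)\triangleq\iint_{\mathcal A\times\mathcal S}\frac{p(s'\mid s,a)}{\tilde p(s'\mid s,a)}\,da\,ds',\qquad Z_t\triangleq Z(s_t).$$

The ratio is read as $0$ where $p=0$, and as $+\infty$ where $p>0=\tilde p$. The adversary's cost and the robust set with budget $\epsilon$ are

$$D(\tilde p)\triangleq\mathbb E\Big[\sum_t\log Z_t\Big],\qquad \tilde{\mathcal P}_\epsilon(\pi)\triangleq\{\tilde p: D(\tilde p)\le\epsilon\}.$$

In this notation, their Theorem 4.2 asserts that some $\epsilon$ larger than the entropy of the optimal policy satisfies

$$\min_{\tilde p\in\tilde{\mathcal P}_\epsilon(\pi)}J_{\rm MaxEnt}(\pi;\tilde p,r)\ \ge\ \exp(\bar J+\log T).\tag{2}$$

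## 4 MaxEnt RL and Robust Control

This section first states the corrected theorem and explains its proof. We then use small examples to show why the correction is needed.

### 4.1 Robustness to Adversarial Dynamics

**Theorem 4.1.** *Let dynamics $p$, a reward $r>0$ and a policy $\pi$ be given as in Section 3. For every $\epsilon\in\mathbb R$,*

$$\inf_{\tilde p\in\tilde{\mathcal P}_\epsilon(\pi)}R(\tilde p)\ \ge\ \exp\big(J_{\rm MaxEnt}(\pi;p,\bar r)+\log T-\epsilon\big).\tag{3}$$

*If the policy's entropy is nonnegative, as it always is for discrete actions, the same bound holds with $J_{\rm MaxEnt}(\pi;\tilde p,r)$ in place of $R(\tilde p)$.*

The proof, written out in Appendix A.1, draws a time $U$ uniformly from $\{1,\dots,T\}$, independently of the trajectory, and forms the two weights

$$X\triangleq r_U\prod_t\frac{\tilde p_t}{p_t},\qquad Y\triangleq\prod_t\frac{1}{\pi_t\,\tilde p_t\,Z_t}.\tag{4}$$

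Importance sampling gives $\mathbb E X\le R(\tilde p)/T$, and the definition of $Z$ gives $\mathbb E Y\le1$. The factors $\tilde p_t$ cancel in $XY$, so Jensen's inequality yields

$$\log\frac{R(\tilde p)}T\ \ge\ \log\mathbb E X+\log\mathbb E Y\ \ge\ \mathbb E\log(XY)\ =\ \bar J-D(\tilde p).\tag{5}$$

The theorem keeps the intended meaning of (2). Its right-hand side is that of (2) with the reward $\bar r-\epsilon/T$ in place of $\bar r$, and subtracting a constant from the reward does not change the optimal policy. Thus MaxEnt RL on $\bar r$ maximizes a lower bound on the robust objective for all budgets at once.

The budget goes missing in Step 2 of the original proof. That step replaces the constraint $D\le\epsilon$ with the penalty $D$, whereas the Lagrangian contains $D-\epsilon$. The constant does not affect the minimizer, but it does affect the minimum. Steps 1 and 3 of that proof amount to $\log R+D\ge\bar J+\log T$, which is the inequality in (5). Our next result shows that no other argument can remove the budget.

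**Proposition 4.2.**

*(a) For every $T\ge1$, there is a finite MDP whose optimal MaxEnt policy satisfies $J_{\rm MaxEnt}(\pi;\tilde p,r)<\exp(\bar J+\log T)$ for all $\tilde p$. In this MDP, (2) fails for every nonempty robust set.*

*(b) For every $T\ge2$, there is a finite MDP in which the policy has entropy zero and (2) fails for every $\epsilon>0$.*

*(c) For each $\epsilon\ge0$, the factor $e^{-\epsilon}$ in Theorem 4.1 cannot be replaced by a larger constant, for either choice of left-hand side.*

Section 4.2 proves this proposition. One might still try to satisfy (2) by making the robust set empty. The following lemma describes budgets for which that happens.

**Lemma 4.3.** *In a finite MDP, $\tilde{\mathcal P}_\epsilon(\pi)$ is empty if $\epsilon<T\log|\mathcal A|$, and contains $p$ if $\epsilon\ge T\log(|\mathcal A||\mathcal S|)$.*

The proof is in Appendix A.2. When $T\ge2$ and $|\mathcal A|\ge2$, the budget $\epsilon=\frac32\log|\mathcal A|$ exceeds the per-step entropy of every policy and gives an empty robust set. In this case the printed statement holds vacuously, under the convention $\min\emptyset=+\infty$. Theorem 4.1 also covers every budget for which the set is nonempty.

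### 4.2 Worked Examples

**Constant rewards.** Take $m\ge1$ states, two actions, $r\equiv1$ and uniform transitions. Then $\bar r\equiv\log m$, so the uniform policy is optimal and $\bar J=T\log(2m)$. For every $\tilde p$,

$$J_{\rm MaxEnt}(\pi;\tilde p,r)=T(1+\log2)\ <\ T(2m)^T=\exp(\bar J+\log T).$$

This proves Proposition 4.2(a). In contrast, at the budget $\epsilon=D(p)=T\log(2m)$, both sides of (3) equal $T$.

**A single trap.** Take one action and three states: *start*, *good* and *bad*. The episode begins at *start*, which $p$ sends to *good*. The other two states are absorbing. The reward is $\delta\in(0,1)$ at *bad* and $1$ elsewhere. All entropies in (1) vanish and $\bar J=0$, so the right-hand side of (2) is $T$.

Given $\epsilon\ge0$, let the adversary change only the transition from *start*, moving to *good* with probability $e^{-\epsilon}$ and to *bad* otherwise. Then $Z(\textit{start})=e^\epsilon$ and $Z(\textit{good})=1$, so $D(\tilde p)=\epsilon$. The return is

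$$J_{\rm MaxEnt}(\pi;\tilde p,r)=R(\tilde p)=1+(T-1)\big(e^{-\epsilon}+(1-e^{-\epsilon})\delta\big).$$

This is less than $T$ whenever $T\ge2$ and $\epsilon>0$, which proves (b). Its ratio to $T$ tends to $e^{-\epsilon}$ as $T\to\infty$ and $\delta\to0$, which proves (c).

The counterexample does not depend on our convention for $0/0$. The adversary can spend slightly less than $\epsilon$ and mix in a little uniform noise, which makes $\tilde p$ positive everywhere and changes $D$ and $R$ arbitrarily little.

**Negative entropy.** Take one state, $\mathcal A=[0,e^{-2}]$, $r\equiv1$ and the uniform policy, which is optimal. The policy's differential entropy is $-2$, so $J_{\rm MaxEnt}(\pi;p,r)=-T$. No exponential can bound this from below. The sign condition in the last sentence of Theorem 4.1 therefore cannot be dropped. The bound (3) on the return itself needs no such condition.

### 4.3 Limitations of Analysis

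A simpler proof does not make the guarantee easier to apply. The robust set still depends on the policy, and computing $\bar r$ still requires the entropy of the dynamics. Moreover, Proposition 4.2(c) concerns the worst case over MDPs. In a given MDP the bound can be very loose: by Lemma 4.3, a nonempty robust set in a finite MDP forces $e^{-\epsilon}\le|\mathcal A|^{-T}$, and the entropy terms in $\bar J$ need not make up for this factor.

## 5 Discussion

In this paper, we derived the dynamics robustness bound for MaxEnt RL from the product of two importance weights. The argument needs no Lagrange multiplier, constraint qualification, renormalization of the adversary, or formula for a convex conjugate.

It also explains the unusual form of the robust set. The quantity $Z(s)$ is the constant that normalizes $p/\tilde p$ into a distribution over actions and next states, and $Y$ is the likelihood ratio of the resulting Markov chain against the agent's own. The entropies of the policy and of the dynamics appear together because the agent draws these same pairs with density $\pi\cdot p$.

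## A Proofs

### A.1 Proof of Theorem 4.1

*Proof.* Fix $\tilde p$ with $D(\tilde p)\le\epsilon$. We may assume that $R(\tilde p)<\infty$. We have $Z>0$ everywhere, and the budget forces $Z_t<\infty$, and hence $\tilde p_t>0$, almost surely under $(\pi,p)$. The weights $X$ and $Y$ in (4) are therefore almost surely positive and finite.

**Step 1: The means of the two weights.** Multiplying the trajectory density under $(\pi,p)$ by $\prod_t\tilde p_t/p_t$ gives the density under $(\pi,\tilde p)$, wherever the former is positive. Since $r>0$,

$$\mathbb E X\le\tilde{\mathbb E}[r_U]=R(\tilde p)/T.$$

For the $t$-th factor of $Y$, the definition of $Z$ gives

$$\mathbb E\Big[\frac1{\pi_t\tilde p_tZ_t}\ \Big|\ s_1,a_1,\dots,s_t\Big]=\frac1{Z_t}\iint_{\{\pi(a\mid s_t)>0\}}\frac{p(s'\mid s_t,a)}{\tilde p(s'\mid s_t,a)}\,da\,ds'\le1.$$

The earlier factors are determined by $s_1,a_1,\dots,s_t$. Integrating out the factors from last to first therefore gives $\mathbb E Y\le1$.

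**Step 2: The product.** By Step 1, Jensen's inequality, the cancellation of $\tilde p_t$, and (1),

$$\begin{aligned}
\log\frac{R(\tilde p)}T&\ge\log\mathbb E X+\log\mathbb E Y\\
&\ge\mathbb E[\log X+\log Y]\\
&=\mathbb E\Big[\log r_U-\sum_t\big(\log\pi_t+\log p_t+\log Z_t\big)\Big]\\
&=\bar J-D(\tilde p)\ \ge\ \bar J-\epsilon.
\end{aligned}$$

Exponentiating gives (3). If the policy's entropy is nonnegative, then $J_{\rm MaxEnt}(\pi;\tilde p,r)\ge R(\tilde p)$, which gives the second claim. $\square$

**A note on integrability.** Since $\log x\le x$, both $\log X$ and $\log Y$ have integrable positive parts, so their expectations exist and may be added. Replacing the log-densities by entropies in the last equality is immediate when $\log\pi_t$ and $\log p_t$ are integrable, as they are in discrete spaces.

The replacement is also valid in general. The variable $g_t=-\log(\pi_tp_tZ_t)$ is at most $\tilde p_t/p_t+1/(\pi_t\tilde p_tZ_t)$, which has mean at most $2$. Hence $g_t-\mathcal H_\pi[a_t\mid s_t]-\mathcal H_p[s_{t+1}\mid s_t,a_t]$ has an integrable positive part. We may therefore integrate it first over $s_{t+1}$ and then over $a_t$, which leaves $-\log Z_t$, as required.

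### A.2 Proof of Lemma 4.3

*Proof.* In a finite MDP we have $\tilde p\le1$, so

$$Z(s)\ge\sum_{a,s'}p(s'\mid s,a)=|\mathcal A|.$$

Thus $D(\tilde p)\ge T\log|\mathcal A|$ for every $\tilde p$. When $\tilde p=p$, each of the $|\mathcal A||\mathcal S|$ terms of $Z(s)$ is at most $1$, so $D(p)\le T\log(|\mathcal A||\mathcal S|)$. $\square$
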